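# Efficient inference for an ergodic diffusion plus noise of unknown rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic diffusion is observed at high frequency with Gaussian noise whose covariance matrix is unknown and may be singular. We prove local asymptotic normality of the exact likelihood, with five different rates, and compute the information. Freezing the diffusion coefficient locally gives the wrong information, because the volatility of the noise-free coordinates also measures the hidden ones. We construct estimators that attain the bound without knowing the rank or the range of the noise covariance, and asymptotically most powerful tests of the rank.

## 1. Introduction

Let $X$ be a $d$-dimensional ergodic diffusion solving
$$dX_t=b(X_t,\beta)\,dt+a(X_t,\alpha)\,dw_t,\qquad X_0=x_0,$$
where $w$ is a Wiener process, the functions $a$ and $b$ are known, and $\alpha\in\Theta_1$, $\beta\in\Theta_2$ are unknown. The data are
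$$Y_i=X_{ih_n}+\Lambda^{1/2}\varepsilon_i,\qquad i=1,\dots,n,$$
with $h_n\to0$, $T_n=nh_n\to\infty$ and an unknown positive semi-definite matrix $\Lambda$.

Nakakita and Uchida (2018a, 2018b) estimate $\Lambda$ from squared increments and $(\alpha,\beta)$ from local means. With their best tuning they assume $nh_n^{3/2}\to0$ and obtain the rates $\sqrt n$, $\sqrt{k_n}$ and $\sqrt{T_n}$, where $k_n=nh_n^{1/2}$. Their drift estimator is efficient, but they give no lower bound for the other parameters.

A distinctive feature of their model is that $\Lambda$ may be singular. This happens when some channels are clean, or when one disturbance enters several channels. Their limit law for $\Lambda$ then degenerates, and the local means smooth the clean directions together with the noisy ones. Their noise detection test concerns only the hypothesis $\Lambda=0$.

We determine how accurately this model can be estimated at every rank. Theorem 1 gives local asymptotic normality (LAN) of the exact likelihood, and efficient estimators, with the following rates.

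| Parameter | Rate |
|---|---|
| additional noise in the clean directions | $\sqrt n/h_n$ |
| range of $\Lambda$ | $\sqrt{n/h_n}$ |
| $\Lambda$ on its range, and the part of $\alpha$ that affects the clean volatility | $\sqrt n$ |
| remaining part of $\alpha$ | $\sqrt{k_n}$ |
| $\beta$ | $\sqrt{T_n}$ |

At intermediate ranks the information has a form that occurs neither without noise nor with nonsingular noise. Take $x=(u,v)\in\mathbb R^2$, $aa^T=\operatorname{diag}(\alpha_1\rho(v),\alpha_2)$ and $\Lambda=\operatorname{diag}(0,R)$. Put $G=\frac12(\rho'/\rho)^2$ and let $\nu$ be the invariant law. In the rank-one model, the informations for $\alpha_1$ at rate $\sqrt n$ and for $\alpha_2$ at rate $\sqrt{k_n}$ are
$$\frac1{2\alpha_1^2}\int\frac{d\nu}{1+RG}\qquad\text{and}\qquad\frac1{8\alpha_2^{3/2}}\int\sqrt{R^{-1}+G}\;d\nu .$$
Treating the coefficient as locally constant gives these formulas with $G=0$. It overstates the first and understates the second, by factors that are unbounded in $R$. Information on $\alpha_1$ is lost because a displacement of the hidden coordinate imitates a change of $\alpha_1$. Information on $\alpha_2$ is gained because every squared clean increment is a further noisy measurement of that coordinate.

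For ergodic diffusions without noise, LAN is due to Gobet (2002); see Nguyen (2026) for the exact maximum likelihood estimator. With noise, Gloter and Jacod (2001), Reiß (2011), Bibinger et al. (2014) and Ogihara (2018) obtain efficiency bounds for non-random diffusion coefficients, where the two effects above cannot occur. Gloter and Gobet (2008) and Fukasawa and Ogihara (2020) treat integrated and degenerate diffusions under partial observation. Hoffmann (2002) finds the rate $n^{1/4}$ in a stochastic volatility model, where squared increments are the only measurements of the hidden state. Aït-Sahalia and Xiu (2019) test for the presence of scalar noise. We know of no earlier efficiency theory for a singular, nonzero $\Lambda$ with unknown range. That case is our subject, although the proof also covers the two extreme ranks.

The proof never approximates the nonlinear filter. We bound the Fisher information from above by integrating by parts in the hidden coordinates, and we construct a statistic that attains this bound. Asymptotic equality in the Cramér–Rao inequality then forces LAN.

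Several ingredients come from earlier work. Scores are represented by integration by parts as in Gobet (2002), and two-sided comparison on blocks goes back to Gloter and Jacod (2001) and Gloter and Gobet (2008). Moving a latent path together with the diffusion parameter is familiar from simulation methods (Roberts and Stramer, 2001). The spectral statistics follow Reiß (2011), and the bias correction is a multiscale jackknife in the spirit of Li, Liu and Xiu (2019).

## 2. Notation and assumption

We use the following notation.

- $A^{\otimes2}=AA^T$, $A[B]=\operatorname{tr}(AB^T)$ and $A[y,z]=z^TAy$. Brackets also enclose the arguments of derivatives and multilinear forms.
- $h=h_n$, $\epsilon_n=(nh^{3/2})^{1/2}$ and $\Delta Z_i=Z_i-Z_{i-1}$. Integer subscripts refer to sampling times, so $X_i$ means $X_{ih}$.
- Let $r$ be the rank of the true matrix $\Lambda_\star$. Take the lexicographically first set of $r$ coordinates with a nonzero principal minor, and place these coordinates last. Every positive semi-definite matrix near $\Lambda_\star$ is then uniquely of the form
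$$\Lambda=\begin{pmatrix}\Omega+\kappa R\kappa^T&\kappa R\\ R\kappa^T&R\end{pmatrix},\qquad \Omega\ge0,\quad R>0.$$
Its rank is $r+\operatorname{rank}\Omega$. The parameter is $\vartheta=(\Omega,\kappa,R,\alpha,\beta)$, with true value $\vartheta^\star$ and $\Omega_\star=0$. The law of the data is $P^n_\vartheta$.
- The *$\kappa$-coordinates* of $(x',x'')\in\mathbb R^{d-r}\times\mathbb R^r$ are $u=x'-\kappa x''$ and $v=x''$. Whenever a formula is evaluated at $\vartheta$, the data and the coefficients are first expressed in its $\kappa$-coordinates. We write $X=(U,V)$ and $Y=(Y^u,Y^v)$.
- With $A=aa^T$, put
$$C=A_{uu},\quad\gamma=A_{vu}C^{-1},\quad S=A_{vv}-\gamma C\gamma^T,\quad c=C^{1/2},\quad s=S^{1/2},\quad\sigma=\begin{pmatrix}c&0\\ \gamma c&s\end{pmatrix}.$$
Thus $A=\sigma\sigma^T$. Empty blocks are omitted when $r=0$ or $r=d$.
- For a symmetric matrix $E$, define $\mathcal LE\in\mathbb R^r$ by $z\cdot\mathcal LE=\frac12\operatorname{tr}(C^{-1}\partial_vC[z]\,C^{-1}E)$. Put
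$$H=R^{-1}+\mathcal L\circ\partial_vC,\qquad \Sigma_\omega=S+\omega^2H^{-1},\qquad E^\sharp=\tfrac12C^{-1}\big(E-\partial_vC[H^{-1}\mathcal LE]\big)C^{-1}.$$
The matrix $H$ is the Fisher information for $v$ in two independent observations with laws $N(v,R)$ and $N(0,C(u,v))$.
- $\Pi$ is the orthogonal projection onto $\{\dot\alpha:\partial_\alpha C[\dot\alpha]\equiv0\text{ at }\vartheta^\star\}$. For a direction $\lambda=(\lambda_\Omega,\lambda_\kappa,\lambda_R,\lambda_\alpha,\lambda_\beta)$, with $\lambda_\Omega$ and $\lambda_R$ symmetric, set
$$\varphi_n\lambda=\Big(\frac{h\lambda_\Omega}{\sqrt n},\ \sqrt{\frac hn}\,\lambda_\kappa,\ \frac{\lambda_R}{\sqrt n},\ \frac{(I-\Pi)\lambda_\alpha}{\sqrt n}+\frac{\Pi\lambda_\alpha}{\sqrt{k_n}},\ \frac{\lambda_\beta}{\sqrt{T_n}}\Big).$$

The assumptions are as follows.

- **[A1]** $\Theta_1$ and $\Theta_2$ are bounded, open and convex. The functions $A$ and $b$ are smooth, and $A$ is uniformly elliptic. The functions $A$, $\partial_xb$ and $b(0,\cdot)$ are bounded together with all their derivatives.
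- **[A2]** $x\cdot b(x,\beta)\le c_1-c_0|x|^2$ for some $c_0,c_1>0$. The variable $x_0$ is independent of $w$ and has all moments, and its law does not depend on $\vartheta$.
- **[A3]** The maps $\alpha\mapsto A(\cdot,\alpha)$ and $\beta\mapsto b(\cdot,\beta)$ are injective on $\overline\Theta_1$ and $\overline\Theta_2$, with injective derivatives at the true values.
- **[A4]** The $\varepsilon_i$ are independent $N(0,I_d)$ vectors, independent of $(x_0,w)$.
- **[A5]** $nh\to\infty$ and $nh^{3/2}\to0$.

Write $E=2\lambda_\Omega+\partial_\alpha C[\lambda_\alpha]$, $\dot S=\partial_\alpha S[\Pi\lambda_\alpha]$ and $\dot\gamma=\partial_\alpha\gamma[\Pi\lambda_\alpha]$. For each $x$, define six quadratic forms in $\lambda$:
$$\begin{aligned}
\iota_1&=E^\sharp[E]=\tfrac12\operatorname{tr}(C^{-1}E)^2-H^{-1}[\mathcal LE,\mathcal LE],&\iota_2&=\operatorname{tr}(C^{-1}\lambda_\Omega)^2,\\
\iota_3&=2\operatorname{tr}(C^{-1}\lambda_\kappa R\lambda_\kappa^T),&\iota_4&=\tfrac12\operatorname{tr}(R^{-1}\lambda_R)^2,\\
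\iota_5&=A^{-1}\big[(\partial_\beta b[\lambda_\beta])^{\otimes2}\big],
\end{aligned}$$
$$\iota_6=\frac1\pi\int_0^\infty\Big\{\tfrac12\operatorname{tr}(\Sigma_\omega^{-1}\dot S)^2+\operatorname{tr}(\Sigma_\omega^{-1}\dot\gamma C\dot\gamma^T)\Big\}\,d\omega .$$
Here $\operatorname{tr}(B)^2$ means the trace of $B^2$. The same symbols denote the associated symmetric bilinear forms. The information is
$$\mathcal I=\int(\iota_1+\dots+\iota_6)\,d\nu,$$
where $\nu$ is the invariant law and everything is evaluated at $\vartheta^\star$.

**Remark 1.** The form $\mathcal I$ is positive definite. Indeed, $\nu$ has full support and
$$\iota_1=\min_z\Big\{\tfrac12\operatorname{tr}\big(C^{-1}(E+\partial_vC[z])\big)^2+R^{-1}[z,z]\Big\}.$$
So $\mathcal I[\lambda,\lambda]=0$ forces every component other than $\lambda_\alpha$ to vanish, and also $\partial_\alpha C[\lambda_\alpha]\equiv0$. Then $\Pi\lambda_\alpha=\lambda_\alpha$ and $\dot S\equiv0$, $\dot\gamma\equiv0$. Hence $\partial_\alpha A[\lambda_\alpha]\equiv0$, and $\lambda_\alpha=0$ by [A3].

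## 3. Likelihood analysis

We first define an estimating function at a parameter value with $\Omega=0$. Put
$$p=\lceil h^{-1/2}\rceil,\quad M=\lceil h^{-1/2}\log(1/\epsilon_n)\rceil,\quad K=M\sqrt h,\quad J=\lceil K^2\rceil,\quad \chi_i=h^{-1/2}\Delta Y^u_i .$$
The local means are $\hat X^k_i=(kp)^{-1}\sum_{l=1}^{kp}Y_{i-l}$ for $k=1,2,4$, and $\hat X_i=\hat X_i^1$. With $(\varpi_1,\varpi_2,\varpi_4)=(-2,5,-2)$, write
$$\sum\nolimits^*F_i=\sum_{4p<i\le n-p}\ \sum_k\varpi_kF_i(\hat X_i^k).$$
For a direction $\mu$, let $\bar\mu=(\mu_\Omega/h,\ \mu_\kappa/\sqrt h,\ \mu_R,\ \mu_\alpha,\ \sqrt h\,\mu_\beta)$. Define, with coefficients evaluated at $x=(u,v)$,
$$\begin{aligned}
F^1_i(x)&=\big(2\bar\mu_\Omega+\partial_\alpha C[\bar\mu_\alpha]\big)^\sharp\big[\chi_{i+1}^{\otimes2}-C-\partial_xC[Y_i-x]\big],\\
F^2_i(x)&=-C^{-1}\bar\mu_\Omega C^{-1}[\chi_{i+1},\chi_{i+2}],\\
F^3_i(x)&=(\chi_{i+1}-\chi_{i+2})^TC^{-1}\bar\mu_\kappa(Y^v_{i+1}-v)-\sqrt h\operatorname{tr}(\gamma\bar\mu_\kappa),\\
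F^4_i(x)&=\tfrac12R^{-1}\bar\mu_RR^{-1}\big[(Y_i^v-v)^{\otimes2}-R\big],\\
F^5_i(x)&=A^{-1}\Big[\partial_\beta b[\bar\mu_\beta],\ \frac{Y_{i+p}-Y_i}{p\sqrt h}-\sqrt h\,b\Big].
\end{aligned}$$

The sixth component uses the enlarged observations $\mathcal Y_i=(Y_i,\chi_{i+1}^{\otimes2})$. Let $\phi_m(t)=\sqrt2\cos m\pi t$, $\psi_m(t)=\sqrt2\sin m\pi t$ and $\omega_m=m\pi/K$. For $1\le j<\lfloor n/M\rfloor$ and $1\le m\le J$, put
$$\mathcal S_{j,m}=-(Mh)^{-1/2}\sum_{i=0}^{M-1}\Big\{\psi_m\Big(\frac{i+1}M\Big)-\psi_m\Big(\frac iM\Big)\Big\}\mathcal Y_{jM+i}.$$
To a vector $\mathcal S=(\mathsf u,\mathsf v,\mathsf E)$ associate
$$\mathsf z=H^{-1}\big\{R^{-1}\mathsf v+\mathcal L(\mathsf E-\partial_uC[\mathsf u])\big\}-\gamma\mathsf u, \tag{1}$$
$$Q_m(\mathsf u,\mathsf z)[\dot\alpha]=\mathsf z^T\Sigma_{\omega_m}^{-1}\partial_\alpha\gamma[\dot\alpha]\,\mathsf u+\tfrac12\mathsf z^T\Sigma_{\omega_m}^{-1}\partial_\alpha S[\dot\alpha]\,\Sigma_{\omega_m}^{-1}\mathsf z .$$
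The last expression is linear in $\mathcal S^{\otimes2}$, and we also write it as $\mathcal Q_m(x)[\dot\alpha,\mathcal S^{\otimes2}]$. Let $\mathcal M_m(x)$ be the covariance matrix of
$$\big(\sigma Z_1,\ \partial_xC[\sigma Z_1]\big)+\omega_m\big(0,\ R^{1/2}Z_2,\ c(Z_3^{\otimes2}-I)c\big), \tag{2}$$
where $Z_1,Z_2,Z_3$ are independent standard Gaussian vectors.

The estimating function and its slope are
$$\begin{aligned}
\mathbb S_n[\mu]&=\sum\nolimits^*(F_i^1+\dots+F_i^5)+\sum_{j,m}\mathcal Q_m(\hat X_{jM})\big[\mu_\alpha,\ \mathcal S_{j,m}^{\otimes2}-\mathcal M_m(\hat X_{jM})\big],\\
\mathbb J_n[\mu,\mu']&=\sum\nolimits^*(\iota_1+\dots+\iota_5)[\bar\mu,\bar\mu']+\sum_{j,m}\mathcal Q_m(\hat X_{jM})\big[\mu_\alpha,\ \partial_\alpha\mathcal M_m(\hat X_{jM})[\mu'_\alpha]\big].
\end{aligned}$$

Lemma 6 supplies a rank estimator $\hat r_n$ and an initial estimator $\tilde\vartheta_n$ with $\tilde\Omega_n=0$. Define $\check\vartheta_n$ by the linear equations
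$$\mathbb J_n(\tilde\vartheta_n)[\mu,\check\vartheta_n-\tilde\vartheta_n]=\mathbb S_n(\tilde\vartheta_n)[\mu]\quad\text{for all }\mu.$$
Its component $\check\Omega_n$ is symmetric but need not be positive. Define $\hat\vartheta_n$ by the same equations restricted to $\hat\Omega_n=0$ and $\mu_\Omega=0$. The estimators are arbitrary when the equations have no unique solution. Neither uses knowledge of $r$, $\kappa_\star$ or $\Pi$.

**Theorem 1.** *Assume [A1]–[A5], let $\Lambda_\star$ have any rank, and put $\Delta_n[\lambda]=\mathbb S_n(\vartheta^\star)[\varphi_n\lambda]$. Under $P^n_{\vartheta^\star}$ the following hold.*

1. *$\Delta_n\to^dN(0,\mathcal I)$, and for every $\lambda$ with $\lambda_\Omega\ge0$,*
$$\log\frac{dP^n_{\vartheta^\star+\varphi_n\lambda}}{dP^n_{\vartheta^\star}}=\Delta_n[\lambda]-\frac12\mathcal I[\lambda,\lambda]+o_P(1).$$
2. *$P(\hat r_n=r)\to1$. With $\Delta_n^0$ and $\mathcal I_0$ denoting restrictions to $\{\lambda_\Omega=0\}$,*
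$$\varphi_n^{-1}(\check\vartheta_n-\vartheta^\star)=\mathcal I^{-1}\Delta_n+o_P(1),\qquad\varphi_n^{-1}(\hat\vartheta_n-\vartheta^\star)=\mathcal I_0^{-1}\Delta^0_n+o_P(1).$$
*In particular, $\hat\vartheta_n$ is regular and attains the convolution bound $N(0,\mathcal I_0^{-1})$ of the model in which the rank is known.*

For testing the rank, let $\mathcal I^\perp[\lambda_\Omega,\lambda_\Omega]$ be the minimum of $\mathcal I[\lambda,\lambda]$ over the other components of $\lambda$.

**Corollary 1.** *Let $Z\sim N(0,1)$ and $z\in\mathbb R$. Consider tests whose asymptotic rejection probability is at most $P(Z>z)$ at every $\vartheta^\star+\varphi_n\lambda$ with $\lambda_\Omega=0$. At a local alternative with $0\ne\lambda_\Omega\ge0$, their asymptotic power is at most*
$$P\big(Z+\mathcal I^\perp[\lambda_\Omega,\lambda_\Omega]^{1/2}>z\big).$$
*A test that depends only on the data and on the direction of $\lambda_\Omega$ attains this bound. For $r=d-1$ it is asymptotically uniformly most powerful against local alternatives.*

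**Remark 2.** Under Gaussian noise, the estimator of $R$ in Nakakita and Uchida (2018b) has $3/2$ times the optimal variance. Their rate for $(I-\Pi)\alpha$ is slower than the optimal one by the factor $h^{1/4}$. For $d=1$, $r=0$ and $A=\alpha$, the limit variances of $\hat\alpha_n$ and $\check\alpha_n$ are $2\alpha^2$ and $6\alpha^2$, in agreement with Aït-Sahalia, Mykland and Zhang (2005).

Theorem 1 is local at a fixed $\Lambda_\star$. We claim neither uniformity as its nonzero eigenvalues tend to zero nor convergence of moments.

### 3.1. Evaluation for transitions and local means

In the proofs, the data are generated by $\vartheta_n=\vartheta^\star+\varphi_n\lambda_n^0$ with $\lambda^0_n$ bounded. We work in $\kappa'$-coordinates for some $\kappa'=\kappa_\star+O(\sqrt{h/n})$. Then
$$Y_i^u=U_i+(\kappa_n-\kappa')e_i+\eta_i,\qquad Y_i^v=V_i+e_i,$$
with independent $e_i\sim N(0,R_n)$ and $\eta_i\sim N(0,\Omega_n)$. We represent $X$ as $dX=b\,dt+\sigma\,dw$ with a $d$-dimensional Wiener process, and put
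$$W_i=h^{-1/2}\Delta w_i,\qquad\xi_i=h^{-1/2}\sigma(X_{i-1})^{-1}\Delta X_i.$$
Let $\mathcal F_i$ be generated by $x_0$, by $w$ up to time $ih$, and by the noises with index less than $i$.

A random variable is $O(\delta)$ if each of its $L^q$ norms is at most a constant times $\delta$, uniformly in the indices. The symbol $\tilde O(\delta)$ allows an additional power of $K$. By [A5], for large $n$,
$$k_n^{-1/2}\le h^{1/4}\le\epsilon_n,\qquad n^{-1/2}\le\sqrt h,\qquad K\to\infty,\qquad \tilde O(\epsilon_n)\to0 .$$
Suppose $Z_i=O(\delta)$ is $\mathcal F_{i+L}$-measurable and centred given $\mathcal F_i$. Burkholder's inequality on residue classes modulo $L$ gives
$$\sum_{i\le N}Z_i=O(\delta\sqrt{LN}). \tag{3}$$

For $\alpha'=\alpha^\star+O(k_n^{-1/2})$ we also have
$$E_n:=2\lambda_\Omega+\partial_\alpha C(\cdot,\alpha')\big[(I-\Pi+h^{-1/4}\Pi)\lambda_\alpha\big]\longrightarrow E. \tag{4}$$
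The error and each of its $x$-derivatives are at most $o(1)$ times a polynomial in $|x|$. This holds because $\partial_\alpha C[\Pi\lambda_\alpha]$ vanishes identically at $\vartheta^\star$ and $h^{-1/4}k_n^{-1/2}=T_n^{-1/2}\to0$.

**Lemma 1.** *$X_t=O(1)$ uniformly in $t$. For continuous $f$ of polynomial growth, $T_n^{-1}\int_0^{T_n}f(X_t)\,dt\to\nu(f)$ in $L^1$. The same holds for averages over regular grids of vanishing mesh.*

*Proof.* The moment bound follows from [A2] and Itô's formula for $(1+|x|^2)^q$. Hence the random occupation measures are tight. Let $\mathcal A$ be the generator at $\vartheta^\star$. For $f\in C_c^2$, Itô's formula and $\vartheta_n\to\vartheta^\star$ give $T_n^{-1}\int_0^{T_n}\mathcal Af(X_t)\,dt\to0$ in $L^2$.

Every limit measure is therefore invariant, by Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). By ellipticity it equals $\nu$. Uniform integrability and $X_{t+\delta}-X_t=O(\sqrt\delta)$ finish the proof. ∎

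**Lemma 2.** *Let $g(x,\cdot)$ be the smooth positive density of $\xi_{i+1}$ given $X_i=x$. Then $\xi_{i+1}=W_{i+1}+O(\sqrt h)$. At $(x,\xi)=(X_i,\xi_{i+1})$,*
$$\frac{\partial_\xi g}g=-\xi+O(\sqrt h),\qquad\frac{\partial^2_\xi g}g=\xi^{\otimes2}-I+O(\sqrt h),\qquad\frac{\partial_\beta g}g=\sqrt h\,\xi\cdot\sigma^{-1}\partial_\beta b+O(h).$$
*The ratios of $\partial_\alpha g$, $\partial_xg$, $\partial_x^2g$ and $\partial_x\partial_\xi g$ to $g$ are $O(\sqrt h)$.*

*Proof.* By scaling, $\xi=\sigma(x)^{-1}\tilde X_1$, where $\tilde X_0=0$ and
$$d\tilde X=\sqrt h\,b(x+\sqrt h\tilde X)\,dt+\sigma(x+\sqrt h\tilde X)\,d\tilde w .$$
Thus
$$\xi-\tilde w_1=\sigma(x)^{-1}\Big\{\sqrt h\int_0^1b(x+\sqrt h\tilde X)\,dt+\int_0^1\big(\sigma(x+\sqrt h\tilde X)-\sigma(x)\big)d\tilde w\Big\}.$$
By [A1], this variable and its derivatives in $(x,\alpha)$ have Malliavin–Sobolev norms of order $\sqrt h$, up to a polynomial in $|x|$. In the same norms, $\partial_\beta\xi=\sqrt h\,\sigma^{-1}\partial_\beta b+O(h)$. The inverse Malliavin matrix has uniformly bounded moments, by ellipticity and the boundedness of $\partial_xb$ and $\partial_x\sigma$.

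The integration-by-parts formula (Nualart, 2006, Proposition 2.1.4) reads $\mathbf E[\partial_jf(\xi)\Phi]=\mathbf E[f(\xi)\mathcal H_j(\Phi)]$, where the operators $\mathcal H_j$ are continuous in these norms. It gives
$$\partial_{\xi_j}g/g=-\mathbf E[\mathcal H_j(1)\mid\xi],\qquad\partial g/g=\sum_j\mathbf E[\mathcal H_j(\partial\xi_j)\mid\xi]\quad(\partial=\partial_x,\partial_\alpha,\partial_\beta).$$
Iteration gives the second derivatives. Comparison with the operators for $\tilde w_1$ yields $\mathcal H_j(1)=\xi_j+O(\sqrt h)$ and $\mathcal H_k\mathcal H_j(1)=\xi_j\xi_k-\delta_{jk}+O(\sqrt h)$. Every term with an $x$- or $\alpha$-derivative contains a factor of order $\sqrt h$. Conditional Jensen's inequality gives the claims. ∎

**Lemma 3.** *Let $f(x,x')$ have derivatives of polynomial growth up to order three, with $f(x,x)=0$.*

1. *$f(X_i,\hat X_i^k)=O(h^{1/4})$, and its conditional mean given $\mathcal F_{i-4p}$ is $O(\sqrt h)$. Consequently $n^{-1}\sum^*f(X_i,\cdot)=O(\sqrt h)$.*
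2. *If also $\partial_{x'}f(x,x)=0$, then $n^{-1}\sum^*f(X_i,\cdot)=O(h^{3/4})$.*

*Proof.* Up to $O(\sqrt h)$, the difference $\hat X_i^k-X_i$ is a centred Gaussian vector given $\mathcal F_{i-4p}$, with covariance
$$\frac{\Lambda_n}{kp}+\frac{kph}3A(X_{i-4p})+O(h).$$
Expand $f$ in this difference and freeze the Taylor coefficients at $X_{i-4p}$. Expansion to first order gives the first two claims of (1).

In case (2), the summands are $O(\sqrt h)$. The conditional means of their quadratic terms cancel because $\sum_k k\varpi_k=\sum_k\varpi_k/k=0$, which leaves $O(h^{3/4})$. In both cases apply (3) with $L=4p$, noting that $\sqrt{p/n}=O(h^{1/4})$. ∎

We now describe the leading term common to both halves of the proof. Put
$$\ell_i(x)[E]=\tfrac12c^{-1}Ec^{-1}\big[(W^u_{i+1})^{\otimes2}-I\big],\qquad N_i(x)\cdot z=R^{-1}[e_i,z]+\ell_i(x)\big[\partial_vC[z]\big].$$
The vector $N_i(x)$ has covariance $H(x)$ and is uncorrelated with $W_{i+1}$. Since $E^\sharp[\partial_vC[z]]=z\cdot R^{-1}H^{-1}\mathcal LE$, we have
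$$\ell_i[E]-N_i\cdot H^{-1}\mathcal LE=E^\sharp\big[c((W_{i+1}^u)^{\otimes2}-I)c-\partial_vC[e_i]\big]. \tag{5}$$
Define
$$\begin{aligned}
D_i(x)={}&\ell_i[E]-N_i\cdot H^{-1}\mathcal LE-c^{-1}\lambda_\Omega c^{-1}[W^u_{i+1},W^u_{i+2}]+(W^u_{i+1}-W^u_{i+2})\cdot c^{-1}\lambda_\kappa e_{i+1}\\
&+\tfrac12R^{-1}\lambda_RR^{-1}[e_i^{\otimes2}-R]+W_{i+1}\cdot\sigma^{-1}\partial_\beta b[\lambda_\beta].
\end{aligned}$$
On block $j$, evaluate the coefficients at $X_{jM}$ and write
$$W(f)=M^{-1/2}\sum_{i=0}^{M-1}f(i/M)W_{jM+i+1},\qquad N(f)=M^{-1/2}\sum_{i=0}^{M-1}f(i/M)N_{jM+i}.$$
Let $Q_{j,m}$ be
$$Q_m\big(cW^u(f),\ sW^v(f)+\omega_mH^{-1}N(f^*)\big)[\Pi\lambda_\alpha]$$
minus its conditional mean given $\mathcal F_{jM}$. The *cosine version* uses $(f,f^*)=(\phi_m,\psi_m)$, and the *sine version* uses $(\psi_m,-\phi_m)$. With all coefficients taken at $\vartheta_n$, put
$$\mathbb D_n[\lambda]=n^{-1/2}\sum_{i<n}D_i(X_i)+k_n^{-1/2}\sum_{j<n/M}\ \sum_{m\le J}Q_{j,m}.$$

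**Lemma 4.** *In both versions, $\mathbf E\,\mathbb D_n[\lambda]^2\to\mathcal I[\lambda,\lambda]$ and $\mathbb D_n\to^dN(0,\mathcal I)$. Changing $\kappa'$, or adding or removing $O(M)$ indices at the ends, changes $\mathbb D_n$ by $o(1)$ in $L^2$.*

*Proof.* Freeze $X_i$ at the start of its block and drop the last $D_i$ of each block. By (3), this costs $\tilde O(h^{1/4})$. What remains is $(M/n)^{1/2}\sum_j\Psi_j$, where
$$\Psi_j=M^{-1/2}\sum_{i\text{ in block }j}D_i(X_{jM})+K^{-1/2}\sum_mQ_{j,m}.$$
These are martingale differences. Given $\mathcal F_{jM}$, each is a polynomial of degree at most four in Gaussian variables.

For fixed $x$, the $D_i(x)$ are orthogonal and have variance $\iota_1+\dots+\iota_5$. The sums $M^{-1/2}\sum D_i$, $W(f)$ and $N(f^*)$ have one-dependent summands, so their third and fourth joint cumulants are $O(M^{-1/2})$. We may therefore compute the variance of $\Psi_j$ as if these sums were Gaussian, with error $\tilde O(h^{1/4})$.

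For Gaussian sums, the linear and quadratic parts are uncorrelated. Different frequencies are independent, up to Riemann-sum errors $\tilde O(1/M)$ in the covariances. The two arguments of $Q_m$ are independent, with covariances $C$ and $\Sigma_{\omega_m}$, so the variance of $Q_{j,m}$ is the integrand of $\iota_6$ at $\omega_m$. The frequencies have spacing $\pi/K$, and $\omega_J\to\infty$. Hence the conditional variance of $\Psi_j$ is $(\iota_1+\dots+\iota_6)(X_{jM})+o(1)$.

Lemma 1 gives convergence of the variance. Equivalence of moments of Gaussian polynomials gives $\Psi_j=O(1)$, so the martingale central limit theorem applies. The last assertion follows from $M/n\to0$ and (3), because a change of $\kappa'$ moves the coefficients and the $W_i$ by $O(\sqrt{h/n})$. ∎

### 3.2. Upper bound for the Fisher information

**Proposition 1.** *Fix $\lambda$ with $\lambda_\Omega\ge0$, and let $\mathbf E_\tau$ denote expectation at $\vartheta^\star+\tau\varphi_n\lambda$, $0\le\tau\le1$. There are random variables $\Xi_{n,\tau}$ such that, for every bounded measurable $F$,*
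$$\mathbf E_tF(Y)-\mathbf E_0F(Y)=\int_0^t\mathbf E_\tau[F(Y)\,\Xi_{n,\tau}]\,d\tau, \tag{6}$$
*and $\sup_\tau\mathbf E_\tau\Xi_{n,\tau}^2\to\mathcal I[\lambda,\lambda]$.*

*Proof.* It suffices to verify (6) for $F\in C_c^\infty$. Take an arbitrary sequence $\tau=\tau_n$ and let $\kappa'$ be the corresponding $\kappa_n$. We construct $\Xi_{n,\tau}$ equal to the cosine version of $\mathbb D_n[\lambda]$ up to $o(1)$ in $L^2$. Lemma 4 then completes the proof.

*Step 1: integration by parts.* Add an unobserved $Y_0^v$ and $3M$ unobserved steps after time $n$. Given $x_0$, the variables $(X_{i+1},Y_i^v)_{i\ge0}$ have density $\mathbf p=\prod_iq_i$, where
$$q_i=\mathfrak n_R(y_i-v_i)\,h^{-d/2}\det\sigma(x_i)^{-1}g(x_i,\xi_{i+1})$$
and $\mathfrak n_R$ is the $N(0,R)$ density. For a vector field $\mathcal Z$ in the $x$-variables, put $\delta(\mathcal Z)=\operatorname{div}\mathcal Z+\mathcal Z\log\mathbf p$. Then
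$$\mathbf E[\mathcal ZF]=-\mathbf E[F\,\delta(\mathcal Z)].$$
All fields below, and their derivatives, have polynomial growth, so Lemma 2 justifies this identity.

Two consequences will be used. First, if $\mathcal Z$ does not move $x_0,\dots,x_i$, then $\delta(\mathcal Z)$ is centred given $\mathcal F_i$. Second, $F(Y)=F(u+\eta,y)$ does not depend on the $v_i$. So $\delta(\mathcal Z)$ may be added to $\Xi_{n,\tau}$ whenever $\mathcal Z$ moves only the $v_i$.

*Step 2: the parameters other than $\alpha$.* For $R$ and $\beta$ we take the derivatives of $\log\mathbf p$. By Lemma 2 and (3), they give the last two terms of $D_i$.

For $z\in\mathbb R^{d-r}$, let $\mathcal Z_i(z)=(z,\gamma(x_{i-1})z)\cdot\partial_{x_i}$ and $\bar z=c(x_{i-1})^{-1}z$. This field acts on $F$ as $z\cdot\partial_{u_i}$. Moreover,
$$\mathcal Z_i\xi_i=h^{-1/2}(\bar z,0),\qquad\mathcal Z_i\xi_{i+1}=-h^{-1/2}(\bar z,0)+O(1),\qquad\mathcal Z_i^2\xi_{i+1}=O(h^{-1/2}).$$
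Lemma 2 therefore gives
$$\begin{aligned}
\sqrt h\,\mathcal Z_i\mathbf p/\mathbf p&=\bar z\cdot(W^u_{i+1}-W^u_i)+O(\sqrt h),\\
h\,\mathcal Z_i^2\mathbf p/\mathbf p&=\{\bar z\cdot(W^u_{i+1}-W^u_i)\}^2-2|\bar z|^2+O(\sqrt h).
\end{aligned}$$

The derivative of $\mathbf E_\tau F$ through $\kappa$ is $\sqrt{h/n}\sum_i\mathbf E[\mathcal Z_i(\lambda_\kappa e_i)F]$, where $e_i=y_i-v_i$. Its contribution to $\Xi_{n,\tau}$ is
$$-\sqrt{h/n}\,\sum_i\delta\big(\mathcal Z_i(\lambda_\kappa e_i)\big),$$
and the divergences here are bounded.

Write $\lambda_\Omega=\sum_kz_k^{\otimes2}$. By the heat equation for the law of $\eta_i$ and two integrations by parts, the contribution of $\Omega$ is
$$\frac h{2\sqrt n}\sum_{i,k}\mathcal Z_i(z_k)^2\mathbf p/\mathbf p.$$
The $i$th summands of both contributions are $\mathcal F_{i+1}$-measurable and centred given $\mathcal F_{i-1}$. By (3), they give the terms of $D_i$ that contain $\lambda_\kappa$ and $\lambda_\Omega$ explicitly, together with $\ell_i[2\lambda_\Omega]$.

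*Step 3: moving the hidden path on one block.* The derivative of $\alpha$ along the path is $k_n^{-1/2}\dot\alpha$, where $\dot\alpha=\Pi\lambda_\alpha+h^{1/4}(I-\Pi)\lambda_\alpha$. Split $\partial_\alpha\log\mathbf p[\dot\alpha]$ into blocks, keeping the blocks that meet the observation period. Relabel one block as $0\le i<M$, and let $x$ be its initial state.

Let $f:[0,1]\to\mathbb R^r$ be continuous and piecewise smooth, with $f(0)=0$ and derivatives bounded by powers of $K$. Put $B=(\partial_\alpha\gamma[\dot\alpha]c,\ \partial_\alpha s[\dot\alpha])(x)$ and $\Delta f_i=f((i+1)/M)-f(i/M)$. Define
$$\zeta_i^0=\sqrt h\sum_{l\le i}B\xi_l+\sqrt{Mh}\,f(i/M),$$
$$\zeta_0=0,\qquad\zeta_{i+1}=\zeta_i+\dot\gamma_i\Delta U_{i+1}+\sqrt h\,\dot s_i\xi^v_{i+1}+\sqrt{Mh}\,\Delta f_i .$$
Here $\dot\gamma_i=\partial_\alpha\gamma(X_i)[\dot\alpha]+\partial_v\gamma(X_i)[\zeta_i^0]$, and $\dot s_i$ is defined in the same way. Lemma 2 and (3) give
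$$X_i-x=\tilde O(h^{1/4}),\qquad\zeta_i^0=\tilde O(h^{1/4}),\qquad\zeta_i-\zeta_i^0=\tilde O(\sqrt h).$$

Let $\mathcal D=\partial_\alpha[\dot\alpha]+\sum_i\zeta_i\cdot\partial_{v_i}$. Applying $\mathcal D$ to $\Delta U=\sqrt h\,c\xi^u$ and $\Delta V=\gamma\Delta U+\sqrt h\,s\xi^v$ gives
$$\mathcal D\xi^u_{i+1}=-c^{-1}(\mathcal Dc)\xi^u_{i+1},\qquad\mathcal D\xi^v_{i+1}=\sqrt M\,s^{-1}\Delta f_i+\tilde O(\sqrt h). \tag{7}$$
Also $\operatorname{div}_{v_{i+1}}\zeta_{i+1}=\operatorname{tr}(\dot s_is^{-1})=\mathcal D\log\det s(X_i)+\tilde O(\sqrt h)$. By Lemma 2,
$$\mathcal D\log q_i+\operatorname{div}_{v_{i+1}}\zeta_{i+1}=\ell_i(X_i)\big[\partial_\alpha C[\dot\alpha]\big]+N_i(x)\cdot\zeta_i^0-\sqrt M\,W^v_{i+1}\cdot s(x)^{-1}\Delta f_i+\tilde O(\sqrt h). \tag{8}$$
The left side is centred given $\mathcal F_i$, and so are the leading terms on the right. The errors therefore sum to $\tilde O(h^{1/4})$ over the block.

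We use (8) in two ways. With the given $\dot\alpha$ and $f=0$, the sum over the block is
$$\sum_i\ell_i(X_i)\big[\partial_\alpha C[\dot\alpha]\big]+\frac KM\sum_{l<i}N_i\cdot BW_{l+1}+\tilde O(h^{1/4}). \tag{9}$$
With $\dot\alpha$ replaced by $0$, take a scalar function $f$ times each unit vector of $\mathbb R^r$. This gives $r$ fields $\mathcal Z^k(f)$, whose sums form the vector
$$\mathsf d(f)+\tilde O(h^{1/4}),\qquad\mathsf d(f):=KN(f)-s^{-1}W^v(f').$$

*Step 4: anticipating multipliers.* Let $\Phi$ be an $\mathbb R^r$-valued affine function of $W(1)$, $W(\phi_m)$ and $N(\psi_m)$, $m\le J$. Its coefficients may depend on $x$ and are bounded by powers of $K$. Replace $W$ by $\xi$ in its definition. This changes $\Phi$ by $\tilde O(h^{1/4})$ and makes it a smooth function of the integration variables.

The field $\sum_k\Phi^{(k)}\mathcal Z^k(f)$ contributes
$$\Phi\cdot\mathsf d(f)+\sum_k\mathcal Z^k(f)\Phi^{(k)}+\tilde O(h^{1/4}).$$
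Consider the middle term. Use (7), the relation $\mathcal De_i=-\zeta_i$, and $\zeta_i=\sqrt{Mh}\,f(i/M)+\tilde O(\sqrt h)$. Up to $\tilde O(h^{1/4})$, the term is an average over $i<M$ of polynomials in $W_{i+1}$, whose coefficients depend only on $(x,i)$ and are bounded by powers of $K$. By independence, it equals a function of $x$ plus $\tilde O(h^{1/4})$.

We can therefore add $\Phi\cdot\mathsf d(f)$ to (9), at the price of a function of $x$ and an error $\tilde O(h^{1/4})$.

*Step 5: choice of the multipliers.* Put $\phi_0=1$ and $f_m(t)=\int_0^t\phi_m$. Thus $f_0(t)=t$ and $f_m=\psi_m/(m\pi)$ for $m\ge1$. In $L^2([0,1]^2)$ we have $1\{t'<t\}=\sum_{m\ge0}\phi_m(t')f_m(t)$, and the terms with $m>J$ have squared norm at most $1/J$.

Given $x$, the pairs $(N_i,W_{i+1})$ are independent and centred, with uncorrelated members. Hence the double sum in (9) equals
$$\sum_{m=0}^JKN(f_m)\cdot BW(\phi_m),$$
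up to an $L^2$ error of order $K/\sqrt J\le1$. We now make three additions.

(a) For $f_0$, take $\Phi=-BW(1)$. The term $m=0$ becomes $BW(1)\cdot s^{-1}W^v(1)=O(1)$.

(b) For $1\le m\le J$, write $\mathsf u=cW^u(\phi_m)$, $\mathsf z=sW^v(\phi_m)+\omega_mH^{-1}N(\psi_m)$ and $\mathsf d=\mathsf d(f_m)$. Direct substitution gives
$$KN(f_m)=\Sigma_{\omega_m}^{-1}(\mathsf z+S\mathsf d),\qquad W^v(\phi_m)=s\{KN(f_m)-\mathsf d\}.$$
Since $\partial_\alpha S=(\partial_\alpha s)s+s\,\partial_\alpha s$, it follows that
$$KN(f_m)\cdot BW(\phi_m)=Q_m(\mathsf u,\mathsf z)[\dot\alpha]-\Phi_m\cdot\mathsf d$$
for some $\Phi_m$ that is linear in $(\mathsf u,\mathsf z,\mathsf d)$. Use this multiplier with $f_m$.

(c) For $f(t)=\min\{1,Kt,K(1-t)\}$, take $\Phi=-K^{-1/2}(H^{-1}\mathcal LE)(x)$. We have $\|f-1\|_2^2\le2/K$ and $\|f'\|_2^2=2K$. So this adds $-\sqrt K\,N(1)\cdot H^{-1}\mathcal LE+O(1)$.

*Step 6: closing the field and summing.* Choice (a) cancels the endpoint value $\zeta^0_M$ of the field in (9), and all the other functions $f$ vanish at $1$. The total field therefore has endpoint value $\zeta_M=\tilde O(\sqrt h)$.

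Extend it over the next block by $\zeta_{M+i}=(1-i/M)\zeta_M$, and by zero afterwards. The extension adds no divergence. By Lemma 2, its action on each further $\log q_i$ is a martingale difference of size $\tilde O(\sqrt h)$. Its total contribution is $\tilde O(h^{1/4})$.

We have found a field $\mathcal Z$ that moves only the $v_i$ and satisfies
$$\begin{aligned}
\sum_{i<M}\partial_\alpha\log q_i[\dot\alpha]+\delta(\mathcal Z)={}&\sum_{i<M}\ell_i(X_i)\big[\partial_\alpha C[\dot\alpha]\big]-\sqrt K\,N(1)\cdot H^{-1}\mathcal LE\\
&+\sum_{m\le J}Q_{j,m}+\mathcal R_j ,
\end{aligned}$$
where $j$ is the number of the block. The remainder $\mathcal R_j$ is a function of $x$ plus a term bounded in $L^2$. Every other term is centred given $\mathcal F_{jM}$. Hence $\mathcal R_j$ is centred too, and is itself bounded in $L^2$.

Since $\mathcal R_j$ is $\mathcal F_{(j+2)M}$-measurable and there are about $k_n/K$ blocks,
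$$\Big\|k_n^{-1/2}\sum_j\mathcal R_j\Big\|_2=O(K^{-1/2})\to0 .$$
Multiply the block identities by $k_n^{-1/2}$, sum them, and add the contributions of Step 2. By (4) and $K/k_n=M/n$, the result is $\mathbb D_n[\lambda]+o(1)$ in $L^2$. ∎

### 3.3. Evaluation for the estimating function

**Proposition 2.** *Let $\vartheta'=\vartheta'_n$ be non-random, with $\Omega'=0$ and*
$$\kappa'-\kappa_\star=O(\sqrt{h/n}),\quad R'-R_\star=O(n^{-1/2}),\quad\alpha'-\alpha^\star=O(k_n^{-1/2}),\quad\beta'-\beta^\star=O(T_n^{-1/2}). \tag{10}$$
*Under $\vartheta_n$, with the sine version of $\mathbb D_n$,*
$$\mathbb S_n(\vartheta')[\varphi_n\lambda]-\mathbb J_n(\vartheta')[\varphi_n\lambda,\vartheta_n-\vartheta']=\mathbb D_n[\lambda]+o_P(1),$$
*and $\mathbb J_n(\vartheta')[\varphi_n\lambda,\varphi_n\lambda']\to^P\mathcal I[\lambda,\lambda']$.*

*Proof.* Put $\mu=\varphi_n\lambda$ and $\mu'=\vartheta_n-\vartheta'$.

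*Components 1–4.* We have $\chi_i=c(X_{i-1})W_i^u+O(h^{1/4})$ and $\hat X_i^k=X_i+O(h^{1/4})$. Subtract from $F^1_i,\dots,F_i^4$ their conditional means given $\mathcal F_i$. By (3), (4), (5) and $\sum_k\varpi_k=1$, the resulting sums equal the corresponding parts of $\mathbb D_n$ up to $o_P(1)$.

For the conditional means, Itô's formula gives
$$\begin{aligned}
\mathbf E[\chi_{i+1}^{\otimes2}\mid\mathcal F_i]&=C(X_i,\alpha_n)+2\Omega_n/h+O(h),\\
\mathbf E[\chi_{i+1}\chi_{i+2}^T\mid\mathcal F_i]&=-\Omega_n/h+O(h),\\
\mathbf E[(\chi_{i+1}-\chi_{i+2})(Y^v_{i+1}-\hat V_i^k)^T\mid\mathcal F_i]&=2h^{-1/2}\mu'_\kappa R_n+\sqrt h\,A_{uv}(X_i,\alpha_n)+O(h^{3/4}),\\
\mathbf E[(Y_i^v-\hat V^k_i)^{\otimes2}\mid\mathcal F_i]&=R_n+(V_i-\hat V_i^k)^{\otimes2}.
\end{aligned}$$
In component 3, the term with $A_{uv}$ cancels the trace correction up to $O(h^{3/4})$. In component 4, Lemma 3(2) applies to the last term. So the conditional means of components 2–4 sum to their parts of $\mathbb J_n[\mu,\mu']$, with error $O(\sqrt n\,h^{3/4})=O(\epsilon_n)$.

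In component 1, the conditional mean of the bracket at $x=\hat X_i^k$ is
$$\begin{aligned}
&2\Omega_n/h+\partial_\alpha C(x)[\mu'_\alpha]+\{\partial_\alpha C(X_i)-\partial_\alpha C(x)\}[\mu'_\alpha]\\
&\qquad+\{C(X_i)-C(x)-\partial_xC(x)[X_i-x]\}+O(k_n^{-1}+h),
\end{aligned}$$
with coefficients at $\alpha'$. It is paired with $n^{-1/2}E_n^\sharp(x)$. The first two terms give the corresponding part of $\mathbb J_n$ exactly. By Lemma 3, the two braces contribute $O(h^{1/4})$ and $O(\epsilon_n)$. The remainder contributes $O(T_n^{-1/2}+\sqrt n\,h)$.

*Component 5.* With $f=A^{-1}\partial_\beta b[\lambda_\beta]$, this is a combination of the sums
$$T_n^{-1/2}\sum_if(\hat X_i^k)\cdot\big\{p^{-1}(Y_{i+p}-Y_i)-h\,b(\hat X^k_i,\beta')\big\}.$$
Summation by parts gives the $i$th noise the $\mathcal F_i$-measurable coefficient $p^{-1}\{f(\hat X^k_{i-p})-f(\hat X^k_i)\}=O(h^{3/4})$, except at $2p$ boundary indices, where the coefficient is $O(1/p)$. The noise contribution is thus $O(h^{1/4})$.

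Away from the ends, the stochastic integral has integrand $f(X_t)^T\sigma(X_t)+O(h^{1/4})$. It gives the last term of $D_i$. For $ih\le t\le(i+p)h$,
$$b(X_t,\beta_n)-b(\hat X^k_i,\beta')=\partial_\beta b(\hat X_i^k)[\mu'_\beta]+O(h^{1/4}+T_n^{-1}).$$
So the drift gives its part of $\mathbb J_n$, with error $O(\epsilon_n+T_n^{-1/2})$.

*Component 6.* Let $\mathcal X=(X,C(X,\alpha_n))$, which is an Itô process. Write $\chi_i=\chi_i^0+\varrho_i$ with $\chi_i^0=h^{-1/2}\Delta U_i$. The $\eta$-part of $\varrho_i$ is $O(n^{-1/4})$, and its $e$-part is $O(n^{-1/2})$. Let $\mathcal E_i$ be $(\chi^0_{i+1})^{\otimes2}$ minus its conditional mean given $\mathcal F_i$.

The coefficients in $\mathcal S_{j,m}$ are $\tilde O(M^{-1/2})$ and sum to zero, so constants in $\mathcal Y_i$ drop out. Summation by parts and (3) give
$$\mathcal S_{j,m}=\mathcal S^0+\mathcal S^1+\mathcal S^2+\tilde O(\sqrt h),$$
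where, with indices relative to the block,
$$\mathcal S^0=M^{-1/2}\sum_{i<M}\Big\{\psi_m\Big(\frac{i+1}M\Big)h^{-1/2}\!\int_{ih}^{(i+1)h}\!\partial_x\mathcal X\,\sigma\,dw-\omega_m\phi_m\Big(\frac iM\Big)(0,e_i,\mathcal E_i)\Big\}.$$
The term $\mathcal S^1$ comes from the drift of $\mathcal X$, frozen at $X_{jM}$, and is $\mathcal F_{jM}$-measurable. The term $\mathcal S^2$ comes from products of $\chi^0$ with $\eta$, and is linear in $\eta$. Both are $\tilde O(h^{1/4})$, and the three terms are conditionally orthogonal given $\mathcal F_{jM}$.

Given $\mathcal F_i$, the two parts of the $i$th summand of $\mathcal S^0$ have the covariances of the two parts of (2) at $X_i$, up to $O(\sqrt h)$. Their cross-covariance is $O(\sqrt h)$, because odd Gaussian moments vanish. For smooth $f$, we also have $\mathbf E[f(X_i)\mid\mathcal F_{jM}]=f(X_{jM})+\tilde O(\sqrt h)$ within the block. Hence
$$\mathbf E[\mathcal S_{j,m}^{\otimes2}\mid\mathcal F_{jM}]=\mathcal M_m(X_{jM},\alpha_n,R')+\tilde O(\sqrt h). \tag{11}$$

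The map (1) sends $(\sigma Z_1,\partial_xC[\sigma Z_1])$ to $sZ_1^v$. It sends $(0,e_i,c((W^u_{i+1})^{\otimes2}-I)c)$ to $H^{-1}N_i$. Therefore the statistics $\mathsf u$ and $\mathsf z$ satisfy
$$\mathsf u=cW^u(\psi_m)+\tilde O(h^{1/4}),\qquad\mathsf z=sW^v(\psi_m)-\omega_mH^{-1}N(\phi_m)+\tilde O(h^{1/4}).$$
After conditional centring, (3) applied to blocks shows that component 6 equals $k_n^{-1/2}\sum_{j,m}Q_{j,m}+\tilde O(h^{1/4})$.

By (11) and $\mu'_\alpha=O(h^{1/4})$, the conditional mean of $\mathcal S_{j,m}^{\otimes2}-\mathcal M_m(\hat X_{jM})$ is
$$\partial_\alpha\mathcal M_m(\hat X_{jM})[\mu'_\alpha]+\{\mathcal M_m(X_{jM})-\mathcal M_m(\hat X_{jM})\}+\tilde O(\sqrt h).$$
The first term gives the last part of $\mathbb J_n$. By Lemma 3(1) and (3), the others contribute $\tilde O(\sqrt{k_nh}+h^{1/4})=\tilde O(\epsilon_n)$. This proves the first assertion.

*The slope.* For components 1–5, convergence follows from (4) and Lemma 1. In component 6, terms containing $I-\Pi$ are $\tilde O(h^{1/4})$, and $\vartheta'$ may be replaced by $\vartheta^\star$ at the same cost.

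In a direction $\Pi\lambda'_\alpha$, the function $C$ has zero derivative for every $x$. With the map (1) held fixed, the derivatives of $\mathbf E\mathsf z\mathsf z^T$ and $\mathbf E\mathsf z\mathsf u^T$ under (2) are then
$$(-\gamma,I)\,\partial_\alpha A\,(-\gamma,I)^T=\partial_\alpha S,\qquad\partial_\alpha A_{vu}=(\partial_\alpha\gamma)C.$$
Substitution in $Q_m$ gives the integrand of $\iota_6$. Riemann summation and Lemma 1 finish the proof. ∎

### 3.4. LAN and proof for the main theorem

The next lemma is an asymptotic form of the equality case in the Cramér–Rao inequality.

**Lemma 5.** *Let laws $P_{n,\tau}$, $0\le\tau\le1$, satisfy (6) with $\limsup_n\sup_\tau\mathbf E_\tau\Xi_{n,\tau}^2\le\varsigma^2$. Suppose a statistic $\Delta_n$ satisfies $Z_{n,\tau}:=\Delta_n-\tau\varsigma^2\to^dN(0,\varsigma^2)$ under $P_{n,\tau}$ for every $\tau$. Then, under $P_{n,0}$,*
$$\log(dP_{n,1}/dP_{n,0})=\Delta_n-\varsigma^2/2+o_P(1).$$

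*Proof.* Let $Z\sim N(0,\varsigma^2)$. Let $f$ be smooth and bounded, with $|f'|\le1$ and $f(z)=z$ on $[-L,L]$. The values of $\mathbf E_\tau f(Z_{n,\tau})$ at $\tau=0$ and $\tau=1$ have the same limit. Differentiating in $\tau$ and using (6) gives
$$\int_0^1\mathbf E_\tau[f(Z_{n,\tau})\,\Xi_{n,\tau}]\,d\tau\to\varsigma^2\,\mathbf Ef'(Z).$$
Consequently,
$$\limsup_n\int_0^1\mathbf E_\tau|\Xi_{n,\tau}-f(Z_{n,\tau})|^2d\tau\le\varsigma^2-2\varsigma^2\,\mathbf Ef'(Z)+\mathbf Ef(Z)^2,$$
and the right side tends to zero as $L\to\infty$. For every fixed $L_0$, it follows that
$$\int_0^1\mathbf E_\tau\big[|\Xi_{n,\tau}-Z_{n,\tau}|;\ |\Delta_n|\le L_0\big]\,d\tau\to0 .$$

For an observable event $\mathcal B\subset\{|\Delta_n|\le L_0\}$,
$$\frac d{d\tau}\mathbf E_\tau\big[1_{\mathcal B}\,e^{-\tau\Delta_n+\tau^2\varsigma^2/2}\big]=\mathbf E_\tau\big[1_{\mathcal B}\,e^{-\tau\Delta_n+\tau^2\varsigma^2/2}(\Xi_{n,\tau}-Z_{n,\tau})\big].$$
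Integrating shows that $e^{-\Delta_n+\varsigma^2/2}dP_{n,1}-dP_{n,0}$ tends to zero in total variation on $\{|\Delta_n|\le L_0\}$. Tightness of $\Delta_n$ gives the claim. ∎

**Lemma 6.** *There are estimators $\hat r_n$ and $\tilde\vartheta_n$ such that, under $\vartheta^\star$, the rank and the coordinate set of Section 2 are found with probability tending to one, and (10) holds in probability. The components of $\tilde\vartheta_n$ can be taken on deterministic grids whose meshes are the rates in (10).*

*Proof.* Let
$$\Gamma_n=-\frac1{2n}\sum_i\big(\Delta Y_i\Delta Y_{i+1}^T+\Delta Y_{i+1}\Delta Y_i^T\big).$$
We have $\mathbf E[\Delta X_i\Delta X_{i+1}^T\mid\mathcal F_{i-1}]=O(h^2)$ and $nh^2\to0$. In $\kappa_\star$-coordinates, (3) therefore gives
$$(\Gamma_n)_{vv}=R_\star+O(n^{-1/2}),\qquad(\Gamma_n)_{uv}=O(\sqrt{h/n}),\qquad(\Gamma_n)_{uu}=O(h/\sqrt n).$$
By the Schur complement, $\Gamma_n$ is within $O_P(h/\sqrt n)$ of a matrix of rank $r$.

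Let $\hat r_n$ be the number of eigenvalues of $\Gamma_n$ above $h$. Select the first coordinate set of that size whose principal minor exceeds $n^{-1/4}$. Both choices are consistent. With blocks taken in the original coordinates, put $\tilde R_n=(\Gamma_n)_{vv}$ and $\tilde\kappa_n=(\Gamma_n)_{uv}\tilde R_n^{-1}$. These have the required rates.

Next let
$$P_i=(ph)^{-1}\big\{(\hat X_{i+3p}-\hat X_{i+p})^{\otimes2}-(\hat X_{i+2p}-\hat X_{i+p})^{\otimes2}\big\}.$$
The noise variances cancel, so $P_i=O(1)$ and $\mathbf E[P_i\mid\mathcal F_i]=A(X_i,\alpha^\star)+O(\sqrt h)$. Let $\tilde\alpha_n$ minimise $\sum_i\|P_i-A(\hat X_i,\alpha)\|^2$ over $\overline\Theta_1$. Comparison with the value at $\alpha^\star$ gives
$$\frac1n\sum_i\|A(\hat X_i,\tilde\alpha_n)-A(\hat X_i,\alpha^\star)\|^2\le2|\tilde\alpha_n-\alpha^\star|\sup_\alpha\Big|\frac1n\sum_i\partial_\alpha A(\hat X_i,\alpha)\big[P_i-A(\hat X_i,\alpha^\star)\big]\Big|.$$
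By (3), Lemma 3(1) and Sobolev's inequality in $\alpha$, the supremum is $O(k_n^{-1/2}+\sqrt h)=O(k_n^{-1/2})$.

The left side is the empirical Gram form of $\int_0^1\partial_\alpha A(\hat X_i,\alpha^\star+t(\alpha-\alpha^\star))\,dt$ at $\alpha=\tilde\alpha_n$, applied to $\tilde\alpha_n-\alpha^\star$. This form converges uniformly in $\alpha$ by Lemma 1. By [A3] and compactness, the left side is therefore at least a positive constant times $|\tilde\alpha_n-\alpha^\star|^2$, with probability tending to one. This gives the rate for $\tilde\alpha_n$.

For $\beta$, fit $b(\hat X_i,\beta)$ to $(Y_{i+p}-Y_i)/(ph)$ by least squares. The estimates for component 5 in Proposition 2 bound the corresponding supremum by $O(T_n^{-1/2}+h^{1/4})=O(T_n^{-1/2})$, and the same argument applies. Rounding to the grids preserves all the rates. ∎

*Proof of Theorem 1.* Apply Proposition 2 with $\vartheta'=\vartheta^\star$ and $\vartheta_n=\vartheta^\star+\tau\varphi_n\lambda$. Together with Lemma 4, it shows that
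$$\Delta_n-\tau\mathcal I\lambda\to^dN(0,\mathcal I)$$
under $\vartheta_n$. Proposition 1 and Lemma 5, with $\varsigma^2=\mathcal I[\lambda,\lambda]$, now prove (1).

For (2), we use Le Cam's discretisation argument (van der Vaart, 1998, Section 5.7). With arbitrarily high probability, $\tilde\vartheta_n$ lies in a deterministic set of bounded cardinality whose points satisfy (10). Hence Proposition 2 also holds with $\vartheta'=\tilde\vartheta_n$. Under $\vartheta^\star$, the defining equations give
$$\mathbb J_n(\tilde\vartheta_n)[\varphi_n\lambda,\check\vartheta_n-\vartheta^\star]=\mathbb D_n[\lambda]+o_P(1)=\Delta_n[\lambda]+o_P(1).$$
The normalised slope converges to the invertible form $\mathcal I$, which proves the expansion of $\check\vartheta_n$. Restriction to $\lambda_\Omega=0$ proves that of $\hat\vartheta_n$. Regularity and efficiency follow from (1), Le Cam's third lemma and the convolution theorem (van der Vaart, 1998, Chapters 6 and 8). ∎

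*Proof of Corollary 1.* Let $\lambda'$ be the $\mathcal I$-orthogonal projection of $\lambda$ onto $\{\lambda_\Omega=0\}$. By Theorem 1, the log-likelihood ratio between the two local parameters is asymptotically Gaussian with variance
$$\mathcal I[\lambda-\lambda',\lambda-\lambda']=\mathcal I^\perp[\lambda_\Omega,\lambda_\Omega].$$
The Neyman–Pearson lemma gives the bound.

By Le Cam's third lemma, $\sqrt n\,h^{-1}\check\Omega_n\to^dN(\lambda_\Omega,(\mathcal I^\perp)^{-1})$ under every local parameter. By Proposition 2, the $\Omega\Omega$-block of $nh^{-2}\mathbb J_n(\tilde\vartheta_n)^{-1}$ converges to $(\mathcal I^\perp)^{-1}$. Let $\hat{\mathcal I}^\perp$ be the inverse of this block, and reject when
$$\hat{\mathcal I}^\perp\big[\lambda_\Omega,\sqrt n\,h^{-1}\check\Omega_n\big]>z\,\hat{\mathcal I}^\perp[\lambda_\Omega,\lambda_\Omega]^{1/2}.$$
This test has the required level and attains the bound. When $r=d-1$, the matrix $\lambda_\Omega$ is a positive scalar and the test does not depend on it. ∎
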